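# For Matrix Recovery, the Worst-Case Gap Between the Rank Robust Null Space Property and the Robust Uniform Boundedness Property Is of Order √n

Claude

*Autonomous unpublished manuscript*

***Abstract*— Nuclear norm minimization recovers low-rank $n\times n$ matrices whenever the measurement map has the Rank Robust Null Space Property (RRNSP). Ranjan and Vidyasagar showed that, with suitable constants, the RRNSP follows from the Rank Restricted Isometry Property (RRIP). They also derived it from the Robust Uniform Boundedness Property (RUBP), an $\ell_1$ substitute for the RRIP designed for rank-one measurements. We determine how far these implications are from being reversible when the measurements may be replaced by any number of their linear combinations.**

**Every map with the RRNSP of rank $k$ and constant $\rho$ can be converted in this way into one with the RUBP of order $k$ and ratio $O(1+\rho\sqrt n)$. For $k$ up to a small multiple of $\rho^2n$, we show that a ratio of order $\rho\sqrt n$ can be unavoidable, already on matrices of rank one. The example has $O(nk/\rho^2)$ rank-one measurements and an order-optimal noise constant. For the Frobenius form of the RRNSP, with $\rho$ fixed, the same range of $k$, and $O(nk)$ measurements, we find the worst-case ratio in every $\ell_p$-norm, $1\le p<\infty$. It is of order $1+\sqrt{nk/(k^2+p)}$.**

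## I. Introduction

### A. Overview

A common way to prove that a measurement map permits low-rank recovery is to show that it roughly preserves the size of low-rank matrices. The RRIP measures the output in the $\ell_2$-norm, and the RUBP measures it in the $\ell_1$-norm. Ranjan and Vidyasagar [1] showed that each implies the RRNSP, and concluded that the RRNSP is the weakest of the three conditions.

This paper asks how much weaker it is. Multiplying one measurement by a huge number preserves the RRNSP and ruins the other two properties. A meaningful comparison must therefore allow the measurements to be recombined.

There is some reason to hope for a converse in this form. Gaussian rank-one measurements are a standard example of recovery without the RRIP, and passing from $\ell_2$ to $\ell_1$ restores a two-sided bound for them [2]. We show that no such repair is possible in general, even for rank-one measurements, and we determine the worst-case loss.

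### B. Problem Formulation

Let $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ be the singular values of $X\in\mathbb R^{n\times n}$. The nuclear, Frobenius and spectral norms are written $\|X\|_N$, $\|X\|_F$ and $\|X\|_S$. Let $X_{[k]}$ be a best approximation of rank at most $k$, and put

$$\bar\theta_k(X):=\sum_{i\le k}\sigma_i(X),\qquad \theta_k(X):=\sum_{i>k}\sigma_i(X).$$

A measurement map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ has components $\langle A_i,X\rangle=\operatorname{tr}(A_iX^\top)$. We call it a **normalized rank-one map** if every $A_i$ has rank at most one and $\|A_i\|_F\le n$. This is the scale of an outer product of two sign vectors.

A **post-processing** of $\mathcal A$ is a map $B\mathcal A$, where $B\in\mathbb R^{M\times m}$ and $M$ is arbitrary. Its measurement matrices are arbitrary elements of

$$\mathcal F:=\operatorname{span}\{A_1,\dots,A_m\}=(\ker\mathcal A)^\perp .$$

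Given a norm on $\mathbb R^M$, the **distortion of order $r$** of $B\mathcal A$ is

$$\frac{\max\{\|B\mathcal A(X)\|:\ \operatorname{rank}X\le r,\ \|X\|_F=1\}}{\min\{\|B\mathcal A(X)\|:\ \operatorname{rank}X\le r,\ \|X\|_F=1\}}. \tag{1}$$

It is taken to be infinite if the denominator vanishes. For $1\le p<\infty$, let $\kappa_p(\mathcal A,r)$ be the infimum of (1) over all $M$ and $B$, with the $\ell_p$-norm on $\mathbb R^M$. This quantity depends on $\mathcal A$ only through its kernel, and it is nondecreasing in $r$.

Our problem is to find how large $\kappa_p(\mathcal A,r)$ can be when $\mathcal A$ has the RRNSP.

## II. Literature Review

Background on compressed sensing can be found in [3]. We recall the three properties compared in [1].

*Definition 1:* The map $\mathcal A$ has the **RRIP** of rank $r$ with constant $\delta_r$ if

$$(1-\delta_r)\|X\|_F^2\le\|\mathcal A(X)\|_2^2\le(1+\delta_r)\|X\|_F^2\quad\text{whenever }\operatorname{rank}X\le r.$$

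*Definition 2:* The map $\mathcal A$ has the **RUBP** of order $r$ with constants $C_1,C_2>0$ if

$$C_1\|X\|_F\le \|\mathcal A(X)\|_1/m\le C_2\|X\|_F\quad\text{whenever }\operatorname{rank}X\le r.$$

This property is due to Cai and Zhang [2]. Note that $\kappa_1(\mathcal A,r)$ is the infimum of $C_2/C_1$ over all post-processings.

*Definition 3:* The map $\mathcal A$ has the **RRNSP** of rank $k$ with constants $\rho\in(0,1)$ and $\tau\ge0$ if

$$\bar\theta_k(X)\le\rho\,\theta_k(X)+\tau\|\mathcal A(X)\|_2\quad\text{for all }X. \tag{2}$$

It has the **Frobenius RRNSP** if (2) holds with the larger quantity $\sqrt k\,\|X_{[k]}\|_F$ on the left.

Up to the scaling of $\tau$, the Frobenius form is the one used in [4] to obtain Frobenius-norm error bounds.

According to [1], the RRNSP of rank $k$ follows from either of two hypotheses:

1. the RRIP with $\delta_{tk}<\sqrt{(t-1)/t}$ for some $t>1$;
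2. the RUBP of order $tk$ with $C_2/C_1<\sqrt t$ for some $t\ge2$.

A version of the second implication for $\ell_q$ quasi-norms appears in [5].

The closest result in the opposite direction is due to Cahill, Chen and Wang [6], who proposed comparing the properties modulo row operations. For sparse vectors, they constructed a matrix with the null space property whose kernel is not that of any matrix with a prescribed constant $\delta_{2s}<1/\sqrt2$. Their obstruction concerns the Euclidean norm. Since $\kappa_1\le\kappa_2$ (Euclidean spaces embed almost isometrically in $\ell_1$), a Euclidean obstruction does not by itself rule out the RUBP. Dirksen, Lecué and Rauhut [7] exhibited gaps between mixed-norm isometry properties and recovery for random matrices, without optimizing over post-processings with arbitrarily many rows. We know of no earlier growing lower bound for $\kappa_1$ under the RRNSP.

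Several of our tools come from Banach space theory. Lemma 1 is a variant of Kashin's splitting [8]. See [9] for such splittings in the nuclear norm, and [10, Ch. 7] for their use in factorization problems. Our variant has a product structure, which is what makes rank-one measurements possible. The coordinatewise averaging in our lower bounds is in the spirit of Gordon and Lewis [11]. The upper bound for large $p$ rests on a theorem of Latała and Nayar [12].

## III. Our Contribution

### A. RRNSP implies RUBP with ratio $O(1+\rho\sqrt n)$ after post-processing

We begin with an elementary converse to the results of [1].

*Theorem 1:* Suppose $\mathcal A$ has the RRNSP of rank $k$ with constant $\rho$. Then, for $1\le p<\infty$,

$$\kappa_p(\mathcal A,k)\le\sqrt{1+\rho^2n},\qquad \kappa_p(\mathcal A,2k)\le\sqrt{1+\frac{2\rho^2n}{(1-\rho)^2}} .$$

### B. This ratio cannot be improved, even for rank-one measurements

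The next theorem is our main result. A norm on $\mathbb R^M$ is **monotone** if $\|a\|\le\|b\|$ whenever $|a_i|\le|b_i|$ for all $i$. Weighted $\ell_p$-norms, mixed norms and Orlicz norms are all monotone.

*Theorem 2:* There are absolute constants $c\in(0,1)$ and $C$ with the following property. Let $0<\rho<1$ and $1\le k\le c\rho^2n$. Then there is a normalized rank-one map $\mathcal A$ with $m\le Cnk/\rho^2$ measurements such that:

1. $\mathcal A$ has the RRNSP of rank $k$ with constants $\rho$ and $\tau=\rho/\sqrt n\le\sqrt{Ck/m}$.
2. For $1\le p<\infty$,
$$\kappa_p(\mathcal A,1)\ge c\rho\sqrt{n/p}.$$
In particular, any post-processing with the RUBP, of any order, has $C_2/C_1\ge c\rho\sqrt n$.
3. For every $B\in\mathbb R^{M\times m}$ and every monotone norm on $\mathbb R^M$, the distortion of order one of $B\mathcal A$ is at least $c\rho\sqrt{n/\log(2M)}$.

*Corollary 1:* Let $1\le r\le k\le c\rho^2n$. The supremum of $\kappa_1(\mathcal A,r)$, over all maps with the RRNSP of rank $k$ and constant $\rho$, lies between $c\rho\sqrt n$ and $\rho\sqrt{2n}$.

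The example is not a poor measurement map. For fixed $\rho$, its number of measurements has the optimal order, because (2) forces injectivity on matrices supported on $k$ given rows. Its constant $\tau$ also has the optimal order. Indeed, let $X$ be a uniformly random signed partial permutation matrix of rank $k$. If $\|A_i\|_F\le n$ for all $i$, then $\mathbb E\|\mathcal A(X)\|_2^2\le km$, so (2) forces $\tau\ge\sqrt{k/m}$.

The two hypotheses of [1] require an $\ell_2$-distortion below $2\sqrt t$ or an $\ell_1$-distortion below $\sqrt t$. Both fail for every post-processing of the example when $t\le c^2\rho^2n/8$. If $k\ge8/(c\rho)^2$, this covers every $t$ with $tk\le n$.

For fixed $\rho$, part 3 shows that bounded distortion in a monotone norm requires $M=e^{\Omega(n)}$. At order one, this is the correct scale: Remark 1 below shows that $e^{O(n)}$ rows always suffice.

### C. The sharp dependence on $p$ under the Frobenius RRNSP

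For the stronger form of the null space property, we can follow the gap through all values of $p$.

*Theorem 3:* The constants $c,C$ can be chosen so that the following also hold.

1. If $\mathcal A$ has $m$ measurements and the Frobenius RRNSP of rank $k$ with constant $\rho$, then, for $1\le p<\infty$,
$$\kappa_p(\mathcal A,k)\le\min\left\{\sqrt{1+\rho^2n/k},\ \ 7\sqrt{1+m/p}\right\}.$$
2. Let $0<\rho<1$ and $1\le k\le c\rho^2n$. There is a normalized rank-one map with $m\le Cnk/\rho^2$ that has the Frobenius RRNSP of rank $k$ with constants $\rho$ and $\tau=\rho/\sqrt n$, and satisfies
$$\kappa_1(\mathcal A,1)\ge c\rho\sqrt{\frac nk},\qquad \kappa_p(\mathcal A,k)\ge c\rho\sqrt{\frac{nk}{k^2+p}}\quad\text{for all }1\le p<\infty.$$

Since $\kappa_p\ge1$ always holds, the two parts combine as follows.

*Corollary 2:* Fix $\rho\in(0,1)$ and $C'\ge C/\rho^2$, and let $1\le k\le c\rho^2n$. Over all maps with at most $C'nk$ measurements and the Frobenius RRNSP of rank $k$ with constant $\rho$,

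$$\sup_{\mathcal A}\kappa_p(\mathcal A,k)\asymp1+\sqrt{\frac{nk}{k^2+p}},\qquad1\le p<\infty.$$

The implied constants depend only on $\rho$ and $C'$. One rank-one map attains this order for all $p$ simultaneously.

Thus the worst-case distortion stays at order $\sqrt{n/k}$ until $p$ reaches order $k^2$. It becomes bounded only when $p$ reaches order $nk$.

## IV. Proofs

### A. Known facts

Besides Gaussian concentration and the usual volume bounds for nets [3], we use the following facts.

**(F1)** Let $\xi_i$ be finitely many independent, symmetric, integrable random vectors, and let $\Omega$ be a bounded set. Symmetrization and the contraction principle [13, Chs. 4 and 6] give

$$\mathbb E\sup_{y\in\Omega}\sum_i\big(\mathbb E|\langle\xi_i,y\rangle|-|\langle\xi_i,y\rangle|\big)\le2\,\mathbb E\sup_{y\in\Omega}\Big\langle\sum_i\xi_i,y\Big\rangle.$$

**(F2)** A weighted sum $\xi$ of independent random signs, with variance at most $\sigma^2$, satisfies

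$$(\mathbb E|\xi|^p)^{1/p}\le\sigma\sqrt p\quad(p\ge1),\qquad \mathbb P(|\xi|>t\sigma)\le2e^{-t^2/2}.$$

The expected maximum of $q$ such sums is at most $\sigma\sqrt{2\log q}$. See [3, Chs. 7 and 8].

**(F3)** For independent random sign vectors $\varepsilon,\varepsilon'$ and any matrix $Z$,

$$\tfrac13\|Z\|_F\le\mathbb E|\varepsilon^\top Z\varepsilon'|\le\|Z\|_F.$$

This follows from Hölder's inequality, since the second moment is $\|Z\|_F^2$ and the fourth is at most $9\|Z\|_F^4$.

**(F4)** If $\omega$ is uniform on the unit sphere of $\mathbb R^q$ and $p\ge1$, then $(\mathbb E|\omega_1|^p)^{1/p}\asymp\sqrt{p/(p+q)}$, with absolute constants. See, for example, [12, Remark 3].

**(F5)** Let $E$ be a normed space of dimension at most $m$, and let $p\ge2$. There is a probability measure $\mu$ on the unit ball of $E^*$ such that

$$\|x\|\le2\sqrt e\,\sqrt{1+m/p}\,\Big(\int|f(x)|^p\,d\mu(f)\Big)^{1/p}\quad\text{for all }x\in E.$$

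This is the bound on $p$-summing norms in [12, Corollary 10], combined with Pietsch's domination theorem [10, Ch. 1].

### B. The upper bounds

*Proof of Theorem 1:* Let $\mu$ be a compactly supported probability measure on $\mathcal F$. Approximating $\mu$ by finitely supported measures shows that $\kappa_p(\mathcal A,r)$ is at most the distortion of order $r$ of the seminorm

$$X\mapsto\Big(\int|\langle F,X\rangle|^p\,d\mu(F)\Big)^{1/p}. \tag{3}$$

If $\mu$ is uniform on the unit sphere of $\mathcal F$, then (3) is a multiple of $\|\mathcal PX\|_F$, where $\mathcal P$ is the orthogonal projection onto $\mathcal F$.

Suppose that

$$\|H_{[r]}\|_F\le\beta\|H-H_{[r]}\|_F\quad\text{for all }H\in\ker\mathcal A. \tag{4}$$

If $X$ has rank at most $r$, $H\in\ker\mathcal A$, and both have unit Frobenius norm, then

$$\langle X,H\rangle\le\|H_{[r]}\|_F\le\frac{\beta}{\sqrt{1+\beta^2}}.$$

Hence $(1+\beta^2)^{-1}\le\|\mathcal PX\|_F^2\le1$, and so $\kappa_p(\mathcal A,r)\le\sqrt{1+\beta^2}$.

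On the kernel, the RRNSP gives $\|H_{[k]}\|_F\le\bar\theta_k(H)\le\rho\theta_k(H)$. Thus (4) holds with $r=k$ and $\beta=\rho\sqrt n$. Also $\theta_k\le\bar\theta_k+\theta_{2k}$, so

$$\|H_{[2k]}\|_F\le\sqrt2\,\bar\theta_k(H)\le\frac{\sqrt2\,\rho}{1-\rho}\,\theta_{2k}(H).$$

Thus (4) holds with $r=2k$ and $\beta=\rho\sqrt{2n}/(1-\rho)$. ∎

*Proof of Theorem 3, part 1:* The Frobenius RRNSP gives (4) with $r=k$ and $\beta=\rho\sqrt{n/k}$. This proves the first bound.

For the second, define a norm on $\mathbb R^{n\times n}/\ker\mathcal A$ by

$$\nu(X):=\min_{H\in\ker\mathcal A}\max\big\{\|X-H\|_F,\ \|X-H\|_N/\sqrt k\big\}.$$

Let $X$ have rank at most $k$, and let $H\in\ker\mathcal A$. The function $Z\mapsto\|Z_{[k]}\|_F$ is a norm, and $\theta_k(H)\le\|X-H\|_N$. Therefore

$$\|X\|_F\le\|X-H\|_F+\|H_{[k]}\|_F\le\|X-H\|_F+\rho\|X-H\|_N/\sqrt k .$$

Together with the choice $H=0$, this gives

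$$\tfrac12\|X\|_F\le\nu(X)\le\|X\|_F. \tag{5}$$

The quotient has dimension at most $m$, and its dual is $\mathcal F$. For $p\ge2$, use the measure from (F5) in (3). The resulting seminorm is at most $\nu$, so by (5) its distortion is at most $4\sqrt e\sqrt{1+m/p}\le7\sqrt{1+m/p}$.

For $p<2$, use $\kappa_p\le\kappa_2$, which holds because Euclidean spaces embed almost isometrically in $\ell_p$. ∎

*Remark 1:* The RRNSP of any rank implies the Frobenius RRNSP of rank one. The rank-one matrices of unit norm have a $1/4$-net in the nuclear norm with at most $17^{2n}$ points. By (5) with $k=1$ and duality, each net point $X$ has a matrix $F\in\mathcal F$ with $\|F\|_S\le1$ and $\langle F,X\rangle\ge1/2$. These matrices form a post-processing whose $\ell_\infty$-distortion of order one is at most $4$.

### C. A Kashin splitting that respects diagonals

Let $s\ge1$ be an integer, let $J$ be a multiple of $3$, and put $L:=sJ$ and $d:=L/3$. Let $\Pi$ be the block-diagonal $L\times L$ matrix whose $J$ blocks all equal the cyclic shift of order $s$. For $y\in\mathbb R^{s\times L}$, write $y_1,\dots,y_s$ for its rows, regarded as column vectors, and set

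$$D(y):=\sum_{\ell=1}^s\operatorname{diag}(y_\ell)\,\Pi^\ell .$$

The map $D$ is a Frobenius isometry onto the block-diagonal matrices with $J$ blocks of size $s\times s$. Each row and each column of $D(y)$ contains exactly one entry from each $y_\ell$. When $s=1$, $D(y)$ is simply a diagonal matrix.

*Lemma 1:* Let $J\ge1500$ and $K_0:=2500$. There are orthogonal matrices $[U_\ell\ V_\ell\ W_\ell]$, $\ell=1,\dots,s$, with $U_\ell,V_\ell,W_\ell\in\mathbb R^{L\times d}$, such that

$$\|y\|_F\le K_0\|D(y)\|_N/\sqrt L \tag{6}$$

holds whenever $W_\ell^\top y_\ell=0$ for all $\ell$, and also whenever $V_\ell^\top y_\ell=0$ for all $\ell$.

*Proof:* Choose the orthogonal matrices independently and uniformly. Each of the families $(\ker W_\ell^\top)_\ell$ and $(\ker V_\ell^\top)_\ell$ has the law of $(\ker G_\ell)_\ell$, where the $G_\ell$ are independent $d\times L$ standard Gaussian matrices. Put

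$$\Omega:=\{y:\ \|y\|_F=1,\ \|D(y)\|_N\le\sqrt L/K_0\}.$$

It suffices to show that, with probability greater than $1/2$, no $y\in\Omega$ satisfies $G_\ell y_\ell=0$ for all $\ell$. We may assume that $\Omega$ is nonempty.

For a unit vector $t\in\mathbb R^s$ with nonnegative entries, define

$$\Phi_t:=\sup_{y\in\Omega}\sum_\ell t_\ell\Big(d\sqrt{2/\pi}\,\|y_\ell\|_2-\|G_\ell y_\ell\|_1\Big).$$

By (F1),

$$\mathbb E\Phi_t\le2\sqrt d\ \mathbb E\sup_{y\in\Omega}\langle\Gamma,D(y)\rangle,$$

where $\Gamma=D(g)$ and the rows $g_\ell\sim N(0,t_\ell^2I_L)$ are independent.

The variances $v_{ij}$ of the entries of $\Gamma$ sum to one along every row and every column. Hence

$$\mathbb E\operatorname{tr}\big[(\Gamma\Gamma^\top)^2\big]=\sum_i\Big(\sum_jv_{ij}\Big)^2+\sum_j\Big(\sum_iv_{ij}\Big)^2+\sum_{i,j}v_{ij}^2\le3L.$$

Apply Hölder's inequality for the Schatten $4$- and $4/3$-norms, and interpolate the latter between the nuclear and Frobenius norms. This gives

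$$\langle\Gamma,D(y)\rangle\le\big(\operatorname{tr}[(\Gamma\Gamma^\top)^2]\big)^{1/4}\,\|D(y)\|_N^{1/2}\,\|y\|_F^{1/2}.$$

Consequently

$$\mathbb E\Phi_t\le2\sqrt d\,(3L)^{1/4}L^{1/4}/50=2\cdot3^{3/4}d/50<d/10.$$

As a function of $(G_1,\dots,G_s)$, the quantity $\Phi_t$ is $\sqrt d$-Lipschitz. Gaussian concentration therefore gives $\mathbb P(\Phi_t>d/5)\le e^{-d/200}$.

Take a $1/2$-net of the nonnegative part of the unit sphere of $\mathbb R^s$, with at most $5^s$ points. Then $\Phi_t\le d/5$ at every net point, except on an event of probability at most

$$5^se^{-d/200}=(5e^{-J/600})^s<1/2.$$

Outside that event, suppose that $y\in\Omega$ and $G_\ell y_\ell=0$ for all $\ell$. Some net point satisfies $\sum_\ell t_\ell\|y_\ell\|_2\ge1/2$. For this point, $\Phi_t\ge d/\sqrt{2\pi}>d/5$, a contradiction. ∎

### D. Construction of the measurement map

Put $K:=5000$, and assume $1\le s\le k\le\rho^2n/(6K)^2$. We will take $s=1$ for Theorem 2 and $s=k$ for Theorem 3. Set

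$$J:=3\Big\lfloor\frac n{6s}\Big\rfloor,\qquad\lambda:=\frac\rho{6K}\sqrt{\frac ns},\qquad m_0:=\Big\lceil\frac{(6K)^2nk}{\rho^2}\Big\rceil. \tag{7}$$

Then $J\ge1500$, $n/3\le L\le n/2$, $\lambda\ge1$ and $m_0\ge n$. Fix matrices as in Lemma 1.

Partition $X$ with row sizes $s,\ L,\ n-s-L$ and column sizes $d,\ d,\ L,\ n-2d-L$:

$$X=\begin{bmatrix}u&v&*&*\\ *&*&Y&*\\ *&*&*&*\end{bmatrix}.$$

Define $y\in\mathbb R^{s\times L}$ by letting $D(y)$ be the block-diagonal part of $Y$. Since $D(y)$ is an average of conjugates of $Y$ by diagonal sign matrices,

$$\|D(y)\|_N\le\|X\|_N. \tag{8}$$

The **pattern** is the set of positions occupied by $u$, $v$ and the $J$ diagonal blocks of $Y$. Let $X_{\rm off}$ be $X$ with its entries on the pattern set to zero. The first group of measurements controls $X_{\rm off}$ and does not involve the pattern.

*Lemma 2:* There are $b_i,b_i'\in\{0,\pm1\}^n$, $i=1,\dots,m_0$, such that each $b_ib_i'^\top$ vanishes on the pattern and, for all $X$,

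$$\|X_{\rm off}\|_F\le\frac{12}{m_0}\sum_i|b_i^\top Xb_i'|+864\sqrt{\frac n{m_0}}\,\|X\|_N. \tag{9}$$

*Proof:* Give the rows and columns of $[u\ v]$ the label $0$, and those of the $j$th diagonal block the label $j$. Give the remaining rows the label $J+1$ and the remaining columns the label $J+2$. A position belongs to the pattern exactly when its row and column have the same label.

Toss a fair coin for each label. Let $b$ have independent random signs on the rows whose coin shows heads, and zeros elsewhere. Let $b'$ have independent random signs on the columns whose coin shows tails, and zeros elsewhere. Then $bb'^\top$ vanishes on the pattern.

Let $\tilde X$ be the submatrix of $X$ selected by the coins. We have $\|\tilde X\|_F\le\|X_{\rm off}\|_F$ and $\mathbb E\|\tilde X\|_F^2=\|X_{\rm off}\|_F^2/4$. Hence $\mathbb E\|\tilde X\|_F\ge\|X_{\rm off}\|_F/4$, and (F3) gives

$$\mathbb E|b^\top Xb'|\ge\|X_{\rm off}\|_F/12.$$

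Take $m_0$ independent copies $(b_i,b_i')$, and let $P$ and $Q$ have columns $b_i$ and $b_i'$ respectively. The spectral norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets of the two spheres. Such a net in $\mathbb R^q$ needs at most $9^q$ points.

Given $Q$ and all the coins, the bilinear form of $PQ^\top$ at a pair of unit vectors is a sum of random signs with variance at most $\|Q\|_S^2$. By (F2), the conditional expectation of $\|PQ^\top\|_S$ is at most $6\sqrt n\,\|Q\|_S$. The same argument gives $\mathbb E\|Q\|_S\le6\sqrt{m_0}$. Thus

$$\mathbb E\Big\|\sum_ib_ib_i'^\top\Big\|_S\le36\sqrt{nm_0}.$$

Apply (F1) on the unit ball of the nuclear norm. For some realization,

$$\frac{m_0}{12}\|X_{\rm off}\|_F-\sum_i|b_i^\top Xb_i'|\le72\sqrt{nm_0}\,\|X\|_N\quad\text{for all }X,$$

which is (9). ∎

The second group ties the corner $[u\ v]$ to the diagonal blocks. Define $z=z(X)\in\mathbb R^{s\times L}$ by its rows

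$$z_\ell:=y_\ell-\lambda^{-1}U_\ell u_\ell-V_\ell v_\ell,\qquad\ell=1,\dots,s. \tag{10}$$

Each entry of $z_\ell$ has the form $X_{\alpha\alpha'}-e_\ell^\top Xw$. Here $(\alpha,\alpha')$ is a position in a diagonal block, and $w$ is supported on the first $2d$ coordinates, with $\|w\|_2\le1$. For each of these $sL$ entries, take the two measurement matrices

$$A^\pm:=\tfrac n2\,(e_\alpha\pm e_\ell)(e_{\alpha'}\mp w)^\top .$$

They have rank one and Frobenius norm at most $n$, and

$$\langle A^\pm,X\rangle=\tfrac n2\big[(X_{\alpha\alpha'}-e_\ell^\top Xw)\pm(X_{\ell\alpha'}-e_\alpha^\top Xw)\big]. \tag{11}$$

The second parenthesis depends only on $X_{\rm off}$.

Let $\mathcal A$ consist of these matrices and those of Lemma 2. It is a normalized rank-one map, and $m=m_0+2sL\le Cnk/\rho^2$ for an absolute constant $C$. Squaring and adding (11) gives

$$\|z\|_F\le\sqrt2\,\|\mathcal A(X)\|_2/n. \tag{12}$$

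### E. The map has the null space property

*Lemma 3:* The map $\mathcal A$ has the RRNSP of rank $k$ with constants $\rho$ and $\rho/\sqrt n$. If $s=k$, it has the Frobenius RRNSP with the same constants.

*Proof:* Put $\Delta:=\|X\|_N/\sqrt n+\|\mathcal A(X)\|_2/n$. By (10), $W_\ell^\top(y_\ell-z_\ell)=0$ for every $\ell$. Apply (6) to $y-z$, and use (8), (12) and $\|D(z)\|_N\le\sqrt L\|z\|_F$. This gives

$$\big(\lambda^{-2}\|u\|_F^2+\|v\|_F^2\big)^{1/2}=\|y-z\|_F\le K_0\Big(\frac{\|X\|_N}{\sqrt L}+\|z\|_F\Big)\le\sqrt3K_0\Delta .$$

Together with (9) and (12), it follows that

$$\|[u\ v]\|_F\le K\lambda\Delta,\qquad\|y\|_F\le K\Delta,\qquad\|X_{\rm off}\|_F\le\frac{Kn}{\sqrt{m_0}}\Delta .$$

Define

$$\Lambda:=\sqrt s\,\|[u\ v]\|_F+\sqrt k\,\|y\|_F+\sqrt k\,\|X_{\rm off}\|_F.$$

By (7) and the bound on $k$, each of the three terms is at most $\rho\sqrt n\,\Delta/6$. Hence

$$\Lambda\le\frac\rho2\Big(\|X\|_N+\frac{\|\mathcal A(X)\|_2}{\sqrt n}\Big). \tag{13}$$

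The function $\bar\theta_k$ is a norm, and $[u\ v]$ has rank at most $s$. Therefore $\bar\theta_k(X)\le\Lambda$, and so $\|X\|_N\le\Lambda+\theta_k(X)$. Substituting this in (13) and using $\rho<1$ gives

$$\Lambda\le\rho\,\theta_k(X)+\frac\rho{\sqrt n}\|\mathcal A(X)\|_2.$$

This proves the first claim. If $s=k$, then $\sqrt k\,\|X\|_F\le\Lambda$, which proves the second. ∎

### F. No post-processing has small distortion

For a rectangle $R$ of positions, let $|R|$ be its number of positions, and let

$$|F|_R:=\Big(\frac1{|R|}\sum_{(i,j)\in R}F_{ij}^2\Big)^{1/2}.$$

Let $R_u$ and $R_v$ be the rectangles occupied by $u$ and $v$, and let $R_1,\dots,R_J$ be the diagonal blocks. Define a random rectangle $\mathbf R$ that equals $R_v$ with probability $1/2$, and each $R_j$ with probability $1/(2J)$.

The next lemma is the key step. It says that every linear combination of the measurement matrices is much smaller on $R_u$ than it is, on average, on $\mathbf R$. The average is a first moment, which is why the lemma applies to the $\ell_1$-norm.

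*Lemma 4:* Every $F\in\mathcal F$ satisfies

$$\lambda\,|F|_{R_u}\le2K\ \mathbb E|F|_{\mathbf R}. \tag{14}$$

*Proof:* By Lemma 2 and (11), there is $\zeta\in\mathbb R^{s\times L}$ such that $\langle F,X\rangle=\langle\zeta,z(X)\rangle$ for all $X$ supported on the pattern. By (10), the diagonal blocks $F_1,\dots,F_J$ of $F$ are those of $D(\zeta)$. The submatrices $F_u$ and $F_v$ on $R_u$ and $R_v$ have rows $-\lambda^{-1}U_\ell^\top\zeta_\ell$ and $-V_\ell^\top\zeta_\ell$ respectively.

Put $\eta_\ell:=\zeta_\ell-V_\ell V_\ell^\top\zeta_\ell$. Then

$$V_\ell^\top\eta_\ell=0,\qquad U_\ell^\top\eta_\ell=U_\ell^\top\zeta_\ell,\qquad\|\zeta-\eta\|_F=\|F_v\|_F.$$

The second case of Lemma 1 gives

$$\lambda\|F_u\|_F\le\|\eta\|_F\le K_0\Big(\|F_v\|_F+\frac{\|D(\zeta)\|_N}{\sqrt L}\Big)\le K_0\Big(\|F_v\|_F+\frac1{\sqrt J}\sum_j\|F_j\|_F\Big).$$

The last step uses $\|F_j\|_N\le\sqrt s\,\|F_j\|_F$. Since $|R_u|=|R_v|=s^2J/3$ and $|R_j|=s^2$, division by $\sqrt{|R_u|}$ yields

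$$\lambda|F|_{R_u}\le K_0\Big(|F|_{R_v}+\frac{\sqrt3}J\sum_j|F|_{R_j}\Big)\le2K\ \mathbb E|F|_{\mathbf R}.\qquad∎$$

We combine this lemma with an averaging principle. Let $X'$ and $X''$ be random matrices of rank at most $r$ and unit Frobenius norm. Suppose that

$$a^p\,\mathbb E|\langle F,X'\rangle|^p\le\mathbb E|\langle F,X''\rangle|^p\quad\text{for all }F\in\mathcal F. \tag{15}$$

Summing over the measurement matrices of $B\mathcal A$ gives $a^p\,\mathbb E\|B\mathcal A(X')\|_p^p\le\mathbb E\|B\mathcal A(X'')\|_p^p$. Thus (15) implies $\kappa_p(\mathcal A,r)\ge a$.

For a rectangle $R$, let $S_R$ equal $\varepsilon\varepsilon'^\top/\sqrt{|R|}$ on $R$ and zero elsewhere, where $\varepsilon,\varepsilon'$ are independent random sign vectors. This matrix has rank one and unit Frobenius norm. By (F3) and (14),

$$\mathbb E|\langle F,S_{R_u}\rangle|\le|F|_{R_u}\le\frac{6K}\lambda\,\mathbb E|\langle F,S_{\mathbf R}\rangle|\quad\text{for all }F\in\mathcal F. \tag{16}$$

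*Proof of Theorem 2:* Take $s=1$, so that $\lambda=\rho\sqrt n/(6K)$. Part 1 is Lemma 3.

The rectangle $R_u$ now lies in one row. Hence $\langle F,S_{R_u}\rangle$ is a weighted sum of independent random signs, with variance $|F|_{R_u}^2$. By (F2), (16) and Jensen's inequality,

$$\big(\mathbb E|\langle F,S_{R_u}\rangle|^p\big)^{1/p}\le\frac{6K\sqrt p}\lambda\big(\mathbb E|\langle F,S_{\mathbf R}\rangle|^p\big)^{1/p}.$$

Therefore $\kappa_p(\mathcal A,1)\ge\lambda/(6K\sqrt p)$, which proves part 2.

For part 3, let $F^{(1)},\dots,F^{(M)}$ be the measurement matrices of $B\mathcal A$, and put $t:=2\sqrt{\log(2M)}$. Then $2Me^{-t^2/2}<1$. By (F2) and a union bound, some realization $X$ of $S_{R_u}$ satisfies

$$|\langle F^{(i)},X\rangle|\le t\,|F^{(i)}|_{R_u}\le\frac{6Kt}\lambda\,\mathbb E|\langle F^{(i)},S_{\mathbf R}\rangle|\quad\text{for all }i.$$

Monotonicity and convexity of the norm give

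$$\|B\mathcal A(X)\|\le\frac{6Kt}\lambda\,\mathbb E\|B\mathcal A(S_{\mathbf R})\|.$$

The distortion of order one is therefore at least $\lambda/(12K\sqrt{\log(2M)})$. ∎

*Proof of Theorem 3, part 2:* Take $s=k$, so that $\lambda=\rho\sqrt{n/k}/(6K)$. Lemma 3 gives the Frobenius RRNSP, and (16) gives $\kappa_1(\mathcal A,1)\ge\lambda/(6K)$.

For general $p$, let $T_R$ be uniform on the Frobenius unit sphere of the matrices supported on $R$. Each of our rectangles has $k$ rows, so $T_R$ has rank at most $k$. By (F4),

$$\big(\mathbb E|\langle F,T_R\rangle|^p\big)^{1/p}\asymp\sqrt{\frac{p|R|}{p+|R|}}\ |F|_R .$$

The square root is at most $\sqrt p$. Since each rectangle has at least $k^2$ positions, it is also at least $k\sqrt{p/(p+k^2)}$. By Jensen's inequality and (14), there are absolute constants $c',c''>0$ such that, for all $F\in\mathcal F$,

$$\big(\mathbb E|\langle F,T_{\mathbf R}\rangle|^p\big)^{1/p}\ge c'k\sqrt{\frac p{p+k^2}}\ \mathbb E|F|_{\mathbf R}\ge\frac{c''\lambda k}{\sqrt{p+k^2}}\big(\mathbb E|\langle F,T_{R_u}\rangle|^p\big)^{1/p}.$$

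The averaging principle now gives

$$\kappa_p(\mathcal A,k)\ge\frac{c''\rho}{6K}\sqrt{\frac{nk}{k^2+p}}.$$

Choosing the absolute constant $c$ small enough completes the proofs of Theorems 2 and 3. ∎

## V. Conclusion

We have measured how much is lost in reversing the implications of [1]. For $k\le c\rho^2n$, the best RUBP ratio that can be guaranteed from the RRNSP by linear post-processing is of order $\rho\sqrt n$. For fixed $\rho$, the worst case is attained by rank-one measurements whose number and noise constant both have the optimal order. For the Frobenius RRNSP with fixed $\rho$ and $O(nk)$ measurements, the worst-case $\ell_p$-distortion is of order $1+\sqrt{nk/(k^2+p)}$.

The construction is probabilistic, and its absolute constants have not been optimized. We have not determined the full dependence on $p$ for the ordinary RRNSP with growing $k$, or for maps with many more than $nk$ measurements.

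## References

[1] S. Ranjan and M. Vidyasagar, "For matrix recovery, rank restricted isometry property and robust uniform boundedness property imply rank robust null space property," in *Proc. American Control Conference*, Denver, CO, 2020.

[2] T. T. Cai and A. Zhang, "ROP: Matrix recovery via rank-one projections," *Annals of Statistics*, vol. 43, no. 1, pp. 102–138, 2015.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege, "Stable low-rank matrix recovery via null space properties," *Information and Inference*, vol. 5, no. 4, pp. 405–441, 2016.

[5] P. Li and W. Chen, "Matrix recovery from rank-one projection measurements via nonconvex minimization," arXiv:1806.10803, 2018.

[6] J. Cahill, X. Chen, and R. Wang, "The gap between the null space property and the restricted isometry property," *Linear Algebra and its Applications*, vol. 501, pp. 363–375, 2016.

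[7] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073, 2015.

[8] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, no. 2, pp. 334–351, 1977.

[9] S. Szarek and N. Tomczak-Jaegermann, "On nearly Euclidean decomposition for some classes of Banach spaces," *Compositio Mathematica*, vol. 40, no. 3, pp. 367–385, 1980.

[10] G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*. American Mathematical Society, 1986.

[11] Y. Gordon and D. R. Lewis, "Absolutely summing operators and local unconditional structures," *Acta Mathematica*, vol. 133, pp. 27–48, 1974.

[12] R. Latała and P. Nayar, "Hadamard products and moments of random vectors," arXiv:1907.09812, 2019.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer-Verlag, 1991.
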